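# Nearly Tight Bounds on the Symbol Complexity of Active Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symbol complexity of an active learning algorithm is the total number of inputs and resets that it sends to the system being learned. For a machine with $n$ states and $k$ inputs, and counterexamples of length at most $m$, the algorithms TTT, ADT and $L^\#$ use $\mathcal{O}(kmn^2+mn\log m)$ symbols. Kruger, Garhewal and Vaandrager (2023) asked for a nontrivial lower bound. We prove that every deterministic polynomial-time learner needs $\Omega(n^2m/\log^6 m)$ symbols, for $n\le m\le 2^{n^{1/12}}$. This holds with two inputs, two outputs and adaptive queries, and with no charge for equivalence queries. The three algorithms are therefore optimal up to polylogarithmic factors on every fixed alphabet. For general $k$, we show that the symbol complexity of deterministic polynomial-time learning with $\mathcal{O}(n)$ equivalence queries is $kn^3+n^2m$, up to factors polylogarithmic in $m$. The upper bound uses only preset queries, so adaptivity saves at most a polylogarithmic factor in the worst case.

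**Keywords:** active automata learning; finite state machines; symbol complexity; lower bounds; long counterexamples; adaptive queries.

## 1. Introduction

Angluin (1987) showed that a finite automaton can be identified in polynomial time by a *learner* who puts two kinds of questions to a *teacher*. For finite state machines (FSMs, or Mealy machines), these are *output queries*, which run the hidden machine on an input word, and *equivalence queries*, which submit a hypothesis and return a counterexample if it is wrong. Write $n$ for the number of states, $k$ for the number of inputs, and $m$ for the length of the longest counterexample. The algorithm of Rivest and Schapire (1993) needs $\mathcal{O}(kn^2+n\log m)$ output queries and at most $n-1$ counterexamples. The same holds for TTT (Isberner et al., 2014), ADT (Frohme, 2019) and $L^\#$ (Vaandrager et al., 2022; see also Wißmann, 2026). Balcázar et al. (1997) proved a lower bound of order $kn^2$ on a weighted count of the two kinds of queries, and Kruger et al. (2023) sharpened it.

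Executing a query takes time proportional to its length, so a more faithful measure is the *symbol complexity*, which counts all inputs and resets. For TTT, ADT and $L^\#$ it is $\mathcal{O}(kmn^2+mn\log m)$ when $m\ge n$ (Isberner, 2015; Frohme, 2019; Vaandrager et al., 2022). The product $mn^2$ looks wasteful. With shortest counterexamples, $\mathcal{O}(kn^3)$ symbols suffice, and a much longer counterexample consists mostly of loops. One might hope to remove these loops in a few passes, and so to learn with about $kn^3+nm$ symbols.

To our knowledge, no earlier result rules this out. The general lower bounds above do not depend on $m$, and the bound of Kruger et al. (2023) that does depend on $m$ concerns only the number of queries of $L^\#$. Those authors list nontrivial lower bounds on symbol complexity as an open problem. They also ask whether *adaptive* output queries, in which inputs are chosen in response to earlier outputs, improve the asymptotic complexity of learning.

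We answer both questions for the symbol complexity of deterministic learners, up to polylogarithmic factors. For $n\le m\le 2^{n^{1/12}}$, our results are as follows.

1. Every deterministic polynomial-time learner needs $\Omega(n^2m/\log^6m)$ symbols, already for $k=2$. This is the main result. Running time enters the proof only through the number and size of the hypotheses.
2. Every such learner that poses $\mathcal{O}(n)$ equivalence queries needs $\Omega((kn^3+n^2m)/\log^6m)$ symbols.
3. A simple learner with preset queries uses $\mathcal{O}(kn^3+n^2m\log m)$ symbols and at most $n-1$ counterexamples. Since the lower bounds allow adaptive queries, adaptivity gains at most a polylogarithmic factor.

The main proof constructs long words that an $n$-state machine can separate from *any* $n^2/\mathrm{polylog}(m)$ other words of comparable length. Separating one word from one other word is a classical problem (Goralčík and Koubek, 1986; Demaine et al., 2011; Bathie, 2026). Here we may design one side, but the number of words to be excluded is almost quadratic in the number of states.

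Several known ideas are used. Our teacher imitates a machine outside the target class, as in the lower bounds of Angluin (1990) and Hellerstein et al. (1996). The machines compute polynomial fingerprints in the spirit of Karp and Rabin (1987), with a do-and-undo pattern reminiscent of Ben-Or and Cleve (1992). They are then repaired with the construction of Aho and Corasick (1975). The only non-elementary ingredient is a sieve lemma of Heath-Brown (1986).

Section 2 fixes the cost model. Section 3 presents the lower bounds, and Section 4 the upper bound and its consequences. Section 5 lists remaining questions. All proofs are in Appendix A.

## 2. Queries and Their Cost

All FSMs are deterministic and input complete, and logarithms are binary. For a nonempty input word $x$, we write $\mathcal{M}(x)$ for the last output that $\mathcal{M}$ produces on $x$. We say that $\mathcal{M}$ *accepts* $x$ if $\mathcal{M}(x)=1$. A *sink* is a state whose transitions are all self-loops with output $0$.

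An output query consists of a reset followed by a sequence of inputs. The learner sees each output immediately and may use it to choose the next input. The query is *preset* if its inputs are fixed in advance. Each reset and each input costs one symbol.

Equivalence queries cost no symbols. In our lower bounds, the teacher may also reveal the correct outputs along a counterexample for free. A learning algorithm must eventually obtain the answer YES, for every target and every teacher.

An *$(n,k,m)$-run* is a finite initial part of an interaction in which the target has $k$ inputs and at most $n$ states, and all counterexamples have length at most $m$. For a deterministic learning algorithm $L$, we take the following suprema over all $(n,k,m)$-runs:

- $\sharp sym(L,n,k,m)$ is the number of symbols spent.
- $\sharp equiv(L,n,k,m)$ is the number of equivalence queries answered NO.
- $\sharp size(L,n,k,m)$ is the number of states of a hypothesis submitted during the run or immediately after it.

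As in Angluin (1987), $L$ runs in *polynomial time* if, at every moment, the time it has used is polynomial in $n$, $k$ and the length of the longest counterexample so far. In that case $\sharp equiv$ and $\sharp size$ are bounded by a polynomial in $n$, $k$ and $m$.

## 3. Lower Bound Results

Our teacher fixes a set of *valid* words, all of the same length close to $m$, and pretends that the target accepts exactly these. No small machine does so, and the teacher can therefore refute every small hypothesis. We must show that its answers stay consistent with some $n$-state machine until the learner has spent almost $n^2m$ symbols.

That machine is built in two stages. In this sketch we ignore logarithmic factors. First we construct a random machine with $n/2$ states that accepts every valid word, and accepts any given invalid word with probability about $1/n$. For a word much shorter than $m$, the probability is negligible. If the learner has tried $n^2$ long invalid words, then about $n$ of them are accepted by mistake. Each of these takes a short path that no valid word takes. In the second stage we block those paths, using the remaining $n/2$ states.

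The difficulty lies in the first stage. The usual polynomial fingerprint over a field of size about $n$ has degree about $m$, and its error bound $m/n$ is useless. Running several fingerprints in parallel multiplies their state counts, whereas we need the error to be nearly the reciprocal of the number of states.

We therefore use a single register, and design the valid words so that each data-dependent multiplication is immediately undone. The fingerprint then has low degree in the variables that encode data. An invalid word need not follow this pattern. However, cheap parity checks force it to do so for at least one group of variables, and one group turns out to be enough.

**Theorem 1** *There are constants $c>0$ and $n_0$ such that the following holds. Let $k\ge2$ and $n_0\le n\le m\le S\le 2^{n^{1/11}}$. For every deterministic learning algorithm $L$ with $\sharp equiv(L,n,k,m)\le S$ and $\sharp size(L,n,k,m)\le S$,*

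$$\sharp sym(L,n,k,m)\ \ge\ c\cdot\frac{n^2m}{\log^6S}.$$

The targets use only the outputs $0$ and $1$. The learner may know $n$ and $m$, and may compute for as long as it likes. The proof also applies to DFAs, after adding one accepting state to each target.

Neither restriction on $L$ can simply be dropped. The halving algorithm (see Angluin, 1988) needs no output queries and few equivalence queries, but its hypotheses are huge. Enumerating all FSMs needs no output queries and only small hypotheses, but exponentially many of them.

Theorem 1 does not reflect the size of the alphabet. For that, we take the construction behind Theorem 1 of Kruger et al. (2023) and place a corridor of about $n/3$ states in front of it. Every informative query must then traverse the corridor.

**Theorem 2** *Let $k\ge2$, $m\ge n\ge7$ and $s=\lfloor (n-1)/3\rfloor$. For every deterministic learning algorithm $L$,*

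$$\sharp sym(L,n,k,m)+s(s-1)\cdot\sharp equiv(L,n,k,m)\ \ge\ (k-1)\,s^2(s-1).$$

## 4. Keeping Suffixes Short

The two lower bounds suggest the sum $kn^3+n^2m$, rather than the product $kmn^2$. The product arises when a long suffix of a counterexample is stored and then tested after every transition. It disappears if each new suffix is obtained by prepending one input to an old one. This is the principle of the $L^\lambda$ algorithm of Howar and Steffen (2022). We combine it with the binary search of Rivest and Schapire (1993), in a form that is easy to analyze.

Let $\mathcal{M}$ be the target. The learner $L_{\mathrm{short}}$ maintains a set $U$ of access words, initially $\{\epsilon\}$, and a set $E$ of nonempty suffixes, initially empty. The *row* of a word $x$ is $\mathsf{row}(x)=(\mathcal{M}(xe))_{e\in E}$. Answers to queries are cached. The learner cycles through three rules.

**(R1) Closure.** While there are $u\in U$ and an input $a$ such that $\mathsf{row}(ua)$ differs from the row of every word in $U$, add $ua$ to $U$.

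**(R2) Equivalence.** Submit the hypothesis with state set $U$ and initial state $\epsilon$, in which the $a$-transition of $u$ has output $\mathcal{M}(ua)$ and leads to the word in $U$ whose row is $\mathsf{row}(ua)$. Stop if the answer is YES. Otherwise, write $[x]$ for the state of this hypothesis reached by $x$.

**(R3) Refinement.** Run the counterexample and truncate it to a word $xa$ with $\mathcal{M}(xa)\ne\mathcal{M}([x]a)$. Call a prefix $y$ of $x$ *good* if $\mathsf{row}(y)=\mathsf{row}([y])$. The empty prefix is good.

- If $x$ is good, add $a$ to $E$.
- Otherwise, find by binary search a good prefix $y$ such that the next prefix $yb$ is not good. Choose $e\in E$ with $\mathcal{M}(ybe)\neq\mathcal{M}([yb]e)$, and add $be$ to $E$.

Rule (R3) need not change the hypothesis. It does always separate two states of the target that had equal rows, and so it is applied at most $n-1$ times.

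**Theorem 3** *$L_{\mathrm{short}}$ is a deterministic polynomial-time learning algorithm that uses only preset output queries. It receives at most $n-1$ counterexamples, and for $m\ge n\geq 2$,*

$$\sharp sym(L_{\mathrm{short}},n,k,m)=\mathcal{O}(kn^3+n^2m\log m).$$

Theorems 1 and 2 together show that this is nearly optimal.

**Corollary 4** *Let $L$ be a deterministic polynomial-time learning algorithm that poses $\mathcal{O}(n)$ equivalence queries. For all $k\ge2$, all sufficiently large $n$, and $n\le m\le2^{n^{1/12}}$,*

$$\sharp sym(L,n,k,m)=\Omega\!\left(\frac{kn^3+n^2m}{\log^6m}\right).$$

*If $k$ is fixed, or if $m\ge kn$, the assumption on the number of equivalence queries is not needed.*

**Discussion.** Consider the range of parameters in Corollary 4. For a fixed alphabet, TTT, ADT and $L^\#$ use $\mathcal{O}(n^2m)$ symbols, and no deterministic polynomial-time learner improves on this by more than a factor $\mathcal{O}(\log^6m)$. For arbitrary alphabets, $L_{\mathrm{short}}$ is within a factor $\mathcal{O}(\log^7m)$ of every learner covered by the corollary, including those with adaptive queries.

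The proof also limits what counterexample shortening can achieve. Until it has spent the number of symbols in Theorem 1, the learner does not observe a single accepted word shorter than the counterexamples it was given. Yet every $n$-state machine that accepts some word accepts one of length at most $n$.

These are asymptotic worst-case statements. They are compatible with the large savings that adaptive queries give on benchmarks.

## 5. Conclusions and Future Work

Up to polylogarithmic factors, and for $n\le m\le2^{n^{1/12}}$, deterministic polynomial-time learning with $\mathcal{O}(n)$ equivalence queries costs $kn^3+n^2m$ symbols. The factor $n^2$ that multiplies the counterexample length in the standard algorithms is unavoidable, while the factor $k$ is not.

Three questions remain. First, we have not optimized the logarithmic factors, and the exact order for a fixed alphabet may be $n^2m$. Second, our target is chosen after the learner's queries are known, so Theorem 1 does not bound the expected cost of randomized learners. Third, our teacher is adversarial. It would be useful to know whether a similar cost arises when counterexamples come from random testing.

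## Appendix A. Proofs

### Proof of Theorem 1

Throughout this proof, $n$ is larger than a suitable absolute constant, and all implied constants are absolute. Set

$$\ell=\lceil\log S\rceil+1,\qquad R=\lceil\log n\rceil,\qquad D=2\left\lceil\frac{6\ell}{\log n}\right\rceil,\qquad P=\left\lfloor\frac{n}{400\,\ell^2}\right\rfloor .$$

Then $2^\ell\ge2S$ and $\log n\le\ell\le n^{1/11}+2$. It follows that $D(R+1)\le28\ell$ and $\sqrt n\le P\le n$.

Let $N$ be the largest integer such that

$$m_0:=D(N+1)(2\ell+1)\le m .$$

Since $D(2\ell+1)=\mathcal{O}(\ell^2)$ is at most $m/2$, we have $1\le N<2^\ell$ and $m_0\ge m/2$.

#### Valid words

Call two of the inputs $0$ and $1$. In all machines constructed below, every other input leads to a sink with output $0$. For $1\le i\le N$, let $\langle i\rangle\in\{0,1\}^\ell$ be the binary representation of $i$.

A *cell* is a word $uv$ with $u,v\in\{0,1\}^\ell$. It is *balanced* if $u=v$. A *segment* is a word

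$$c_0\,1\,c_1\,1\,c_2\cdots1\,c_{N'}\,0$$

with $N'\ge0$ and cells $c_0,\dots,c_{N'}$. We call $c_0$ the *header*, and the single bit after each cell a *separator*. The *valid* segments are the words $uu\rho$ with $u\in\{0,1\}^\ell$, where

$$\rho=1\langle1\rangle\langle1\rangle\;1\langle2\rangle\langle2\rangle\cdots1\langle N\rangle\langle N\rangle\;0 .$$

A *complete word* is a concatenation of $D$ segments. A segment ends at its first separator $0$. Hence this decomposition is unique, and every input word has at most one complete prefix.

The *defect* of a complete word is the number of its invalid segments. The word is *valid* if its defect is $0$, and *invalid* otherwise. Valid words have length $m_0$. A complete word with defect at most $D/2$ has length at least $m_0/2\ge m/4$.

**Lemma 5** *Let $\mathcal{H}$ be an FSM with at most $S$ states. Then either $\mathcal{H}$ fails to accept some valid word, or it accepts a complete word of length $m_0$ and defect $D$.*

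*Proof.* We build the words

$$w=u_1u_1\rho\cdots u_Du_D\rho\qquad\text{and}\qquad x=u'_1u_1\rho\cdots u'_Du_D\rho$$

from left to right. Suppose that their first $j-1$ segments lead to the same state $q$ of $\mathcal{H}$. Since $2^\ell>S$, there are distinct $u_j,u'_j\in\{0,1\}^\ell$ that lead from $q$ to a common state. We use these in segment $j$. At the end $\mathcal{H}(w)=\mathcal{H}(x)$, while $w$ is valid and $x$ has defect $D$. ∎

#### A set of primes

We use the following special case of Heath-Brown (1986, Lemma 1).

> There is a constant $c_1>0$ such that, for all sufficiently large $P$, at least $c_1P/\log^2P$ primes $p\le P$ have the following property: $(p-1)/2$ is either a prime, or a product of two primes that are both at least $((p-1)/2)^{1/4}$.

Let $K$ be half the number of these primes, rounded down, and let $\mathcal{P}$ consist of the $K$ largest. Then $K=\Omega(P/\log^2P)$, and $p-1\ge K$ for every $p\in\mathcal{P}$. Consequently $(p-1)/2$ is a product of at most two primes, each at least $P^{1/5}$.

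A *monomial* is a product of integer powers of variables. Negative exponents are allowed.

**Lemma 6** *Let $\mu\ne1$ be a monomial whose exponents have absolute value at most $2^{3\ell}$. Choose $p\in\mathcal{P}$ uniformly, and then choose the variables independently and uniformly from $\mathbb{F}_p^*$. Then $\mu$ evaluates to $1$ with probability $\mathcal{O}(\ell^3/P)$.*

*Proof.* Take a variable with exponent $\Delta\ne0$, and fix $p$ and all other variables. The group $\mathbb{F}_p^*$ is cyclic, so at most $g_p=\gcd(|\Delta|,p-1)$ values of this variable give $\mu=1$. The probability in question is therefore at most

$$\frac1K\sum_{p\in\mathcal{P}}\frac{g_p}{p-1}.$$

The integer $\Delta$ has at most $\omega=15\ell/\log P$ prime divisors of size at least $P^{1/5}$. Each $g_p$ is $1$ or $2$ times a product of at most two of them. So $g_p$ takes at most $2(\omega+1)^2=\mathcal{O}(\ell^2/\log^2P)$ different values.

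Fix one such value $g$. For the primes with $g_p=g$, the numbers $(p-1)/g$ are distinct integers in $[1,P]$, so these primes contribute at most $1+\ln P$ to the sum. Altogether the probability is

$$\mathcal{O}\!\left(\frac{\log^2P}{P}\cdot\frac{\ell^2}{\log^2P}\cdot\log P\right)=\mathcal{O}(\ell^3/P).\qquad∎$$

#### Testing one segment

The cells of a segment are distributed over *tracks*. The header lies on track $0$. For $i\ge1$, cell $i$ lies on the track $r(i)\in\{1,\dots,R\}$ with $r(i)\equiv i \pmod R$.

A *tester* is obtained by choosing $p\in\mathcal{P}$ uniformly and then, independently and uniformly,

$$\gamma\in\mathbb{F}_p^*,\qquad \alpha_0,\dots,\alpha_R\in(\mathbb{F}_p^*)^\ell,\qquad z_0,\beta_1,\dots,\beta_R\in\mathbb{F}_p,\qquad\sigma_1,\dots,\sigma_R\in\{0,1\}^\ell .$$

For $d\in\mathbb{Z}^\ell$, write $\alpha_r^d=\prod_{h=1}^{\ell}\alpha_{r,h}^{d_h}$. We regard bit strings of length $\ell$ as integer vectors.

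The tester has a register $z\in\mathbb{F}_p$, initially $z_0$, and reads a segment as follows.

- On a cell $uv$ of track $r\ge1$, it multiplies $z$ by $\alpha_r^{-u}$, one factor for each bit of $u$. It then replaces $z$ by $\gamma z+\beta_r$, and multiplies by $\alpha_r^v$, one factor for each bit of $v$. The net effect is
$$z\ \mapsto\ \gamma\,\alpha_r^{v-u}z+\beta_r\alpha_r^v .$$
- On the same cell, it accumulates the inner product $\sigma_r\cdot(u+v)$ modulo $2$. The segment fails if the result is $1$.
- On the header $uv$, it only performs the multiplications, so that $z\mapsto\alpha_0^{v-u}z$.
- On the final separator $0$, the segment *passes* if it has not failed and $z$ equals the constant
$$z^*=\gamma^Nz_0+\sum_{j=1}^N\gamma^{N-j}\beta_{r(j)}\,\alpha_{r(j)}^{\langle j\rangle}.$$

Every valid segment passes. A state of the tester consists of the current track, a position in $\{0,\dots,2\ell\}$, one parity bit and $z$. There are thus at most $2(R+1)(2\ell+1)P$ states.

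**Lemma 7** *A fixed invalid segment of length at most $2^{3\ell}$ passes a random tester with probability $\mathcal{O}(\ell^3/P)$.*

*Proof.* Let the cells be $u_iv_i$ for $0\le i\le N'$. Treat $\gamma$ and the $\alpha_{r,h}$ as formal variables, and define the monomials

$$\mu_0=\alpha_0^{v_0-u_0},\qquad\Lambda_i=\prod_{j=i+1}^{N'}\gamma\,\alpha_{r(j)}^{v_j-u_j}\quad(0\le i\le N').$$

If the parity checks are ignored, the final register value $z$ satisfies

$$z-z^*=z_0G_0+\sum_{r=1}^R\beta_rG_r ,$$

where the $G_r$ are the following Laurent polynomials over $\mathbb{Z}$:

$$G_0=\mu_0\Lambda_0-\gamma^N,\qquad G_r=\sum_{\substack{1\le i\le N'\\ r(i)=r}}\Lambda_i\,\alpha_r^{v_i}\;-\sum_{\substack{1\le j\le N\\ r(j)=r}}\gamma^{N-j}\alpha_r^{\langle j\rangle}\quad(1\le r\le R).$$

Condition on $p$, $\gamma$ and the $\alpha_r$. If some $G_r$ with $0\le r\le R$ has a nonzero value, then $z=z^*$ holds with probability $1/p\le1/K=\mathcal{O}(\ell^2/P)$ over $z_0,\beta_1,\dots,\beta_R$. It therefore suffices to exhibit one $G_r$ that evaluates to zero with probability $\mathcal{O}(\ell^3/P)$, or to show that the parity checks are unlikely to succeed.

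Call a track $r\ge1$ *clean* if all its cells are balanced. If $r$ is clean, then no $\Lambda_i$ involves $\alpha_r$. We distinguish three cases.

*Case 1: no track is clean.* An unbalanced cell on track $r$ survives its parity check with probability $1/2$ over $\sigma_r$. The $\sigma_r$ are independent, so the segment passes with probability at most $2^{-R}\le1/P$.

*Case 2: $G_0$ is not the zero polynomial.* Apply Lemma 6 to the monomial $\mu_0\Lambda_0\gamma^{-N}$.

*Case 3: some track is clean, and $G_0$ is the zero polynomial.* Comparing exponents in $\mu_0\Lambda_0=\gamma^N$ gives $N'=N$, $u_0=v_0$ and $\Lambda_0=\gamma^N$.

We first show that $G_r$ is a nonzero polynomial for some clean track $r$. Suppose not, and let $r$ be any clean track. The exponent of $\gamma$ in $\Lambda_i$ is $N-i$. Comparing the terms of $G_r=0$ that have the same power of $\gamma$, and using that $\Lambda_i$ does not involve $\alpha_r$, we obtain

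$$v_i=\langle i\rangle\quad\text{and}\quad\Lambda_i=\gamma^{N-i}\qquad\text{for all cells $i$ on track $r$.}\tag{1}$$

Let $J$ consist of $0$, $N$ and the indices of the cells on track $r$. Then $\Lambda_i=\gamma^{N-i}$ for all $i\in J$. For consecutive elements $i<i'$ of $J$, dividing $\Lambda_i$ by $\Lambda_{i'}$ gives

$$\prod_{j=i+1}^{i'}\alpha_{r(j)}^{v_j-u_j}=1 .$$

Since $i'-i\le R$, the cells $i+1,\dots,i'$ lie on different tracks. The factors thus involve disjoint sets of variables, and all these cells are balanced. Hence *every* track is clean, and (1) holds for every track. This says that the segment is valid, a contradiction.

Now fix a clean track $r$ with $G_r\ne0$. View $G_r$ as a multilinear polynomial in the $\ell$ variables $\alpha_r$, with coefficients that depend on the remaining variables. The two sums defining $G_r$ have equally many terms, and the labels $\langle j\rangle$ are distinct. There are two possibilities.

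- Some label $\langle j\rangle$ of the second sum is not among the $v_i$ of the first. Then $\alpha_r^{\langle j\rangle}$ has coefficient $-\gamma^{N-j}$, which never evaluates to zero.
- The $v_i$ of the first sum are a permutation of the labels of the second. Then every coefficient has the form $\Lambda_i-\gamma^{N-j}$, and at least one is formally nonzero. By Lemma 6, applied to $\Lambda_i\gamma^{j-N}$, this coefficient evaluates to zero with probability $\mathcal{O}(\ell^3/P)$.

So, except with probability $\mathcal{O}(\ell^3/P)$, fixing $p$ and the remaining variables leaves a nonzero polynomial in $\alpha_r$ over $\mathbb{F}_p$, of total degree at most $\ell$. By the Schwartz–Zippel lemma (Schwartz, 1980), it vanishes at a uniform point of $(\mathbb{F}_p^*)^\ell$ with probability at most $\ell/(p-1)\le\ell/K=\mathcal{O}(\ell^3/P)$. ∎

#### The random machine

Let $\mathcal{A}$ be the FSM that runs $D$ independent testers one after another. When a segment passes, the next tester starts. When a segment does not pass, $\mathcal{A}$ enters a sink. When the last segment passes, $\mathcal{A}$ outputs $1$ and enters the sink. All other outputs are $0$.

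The machine $\mathcal{A}$ accepts only complete words, and it accepts all valid ones. Its number of states is at most

$$1+2D(R+1)(2\ell+1)P\le1+168\,\ell^2P\le n/2 .$$

By Lemma 7 and independence, there is an absolute constant $C\ge1$ such that, with $\eta=C\ell^5/n$,

$$\Pr[\mathcal{A}\text{ accepts }x]\le\eta^{d}\tag{2}$$

for every complete word $x$ of defect $d$ and length at most $2^{3\ell}$. Since $\ell\le n^{1/11}+2$, we have $\eta\le n^{-1/2}$. By the choice of $D$,

$$\eta^{D/2}\le2^{-3\ell}.\tag{3}$$

#### Repairing mistakes

Fix an outcome of $\mathcal{A}$. A *path* is a nonempty sequence of consecutive transitions. A word *uses* a path if the path occurs contiguously in the sequence of transitions that $\mathcal{A}$ takes on that word.

**Lemma 8** *Every invalid word accepted by $\mathcal{A}$ uses a path of length at most $4\ell+1$ that no valid word uses.*

*Proof.* An accepted word does not reach the sink before its last symbol. Every state other than the sink determines the position within the current cell, and whether that cell is a header.

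Consider an invalid segment of the word. If its header is unbalanced, take the path that reads this header. No valid word uses it.

Otherwise, let $i\in\{0,\dots,N\}$ be maximal such that the segment agrees with a valid segment up to the end of cell $i$. Take the path that reads cell $i$, the next separator and, if that separator is $1$, the next cell.

Suppose that a valid word uses this path. At the start of the path, the valid word is at the beginning of a cell, and that cell is a header exactly when $i=0$. If $i\ge1$, the cell reads $\langle i\rangle\langle i\rangle$. In both cases it is cell $i$ of its segment. The valid word therefore continues with $1\langle i+1\rangle\langle i+1\rangle$ if $i<N$, and with $0$ if $i=N$. The first alternative contradicts the maximality of $i$. The second contradicts the invalidity of the segment. ∎

**Lemma 9** *Let $\Pi$ be a set of paths of $\mathcal{A}$ with total length $\lambda$. Some FSM with at most $n/2+\lambda$ states accepts exactly the words that are accepted by $\mathcal{A}$ and use no path in $\Pi$.*

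*Proof.* This is the Aho–Corasick construction over the alphabet of transitions. The new machine simulates $\mathcal{A}$. It stores the longest suffix of the transition sequence so far that is a proper prefix of a path in $\Pi$. A nonempty stored suffix determines the current state of $\mathcal{A}$. If the suffix is empty, the machine stores that state instead. This takes at most $n/2+\lambda$ states.

After one more transition $\tau$, any suffix that is a prefix of a path in $\Pi$ is a suffix of the stored sequence extended by $\tau$. So the machine can update what it stores, and can detect when a path of $\Pi$ has been completed. In that event it outputs $0$ and enters the sink. Otherwise it copies the output of $\mathcal{A}$. ∎

Put

$$t=\frac{n^2}{20\,C\,\ell^6}.$$

**Lemma 10** *Let $X$ be a set of at most $2^{3\ell}$ invalid complete words, each of length at most $2^{3\ell}$. Suppose that at most $t$ of them have defect at most $D/2$. Then some FSM with at most $n$ states and outputs $0,1$ accepts only complete words, accepts all valid words, and accepts no word of $X$.*

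*Proof.* By (2) and (3), the expected number of words of $X$ accepted by $\mathcal{A}$ is at most $\eta t+1$. Fix an outcome of $\mathcal{A}$ that accepts at most this many. For each accepted word of $X$, choose a path by Lemma 8. These paths have total length at most

$$5\ell(\eta t+1)=n/4+5\ell\le n/2 .$$

Now apply Lemma 9. ∎

#### The teacher

In an output query, the teacher outputs $1$ exactly when the inputs since the last reset form a valid word, and $0$ otherwise. To a hypothesis with at most $S$ states it answers NO, and returns the word provided by Lemma 5. The outputs along that word are given by the same rule.

Let $B=\lfloor tm/4\rfloor$. We claim that every interaction with this teacher in which at most $B$ symbols are spent and at most $S+1$ equivalence queries are answered is an $(n,k,m)$-run.

To see this, let $X$ consist of the invalid complete prefixes of the output queries, together with the invalid counterexamples. Each query contributes at most one word, and $B\le S^3$. Hence $|X|\le B+S+1\le2^{3\ell}$, and all words of $X$ have length at most $2^{3\ell}$. Invalid counterexamples have defect $D$. So every word of $X$ with defect at most $D/2$ comes from an output query of length at least $m/4$, and there are at most $4B/m\le t$ such queries.

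The machine given by Lemma 10 therefore produces exactly the outputs that the teacher reported. In particular, every counterexample is a true counterexample for that machine, and has length $m_0\le m$. This proves the claim.

Now suppose that $\sharp sym(L,n,k,m)\le B-1$, and let $L$ interact with our teacher. Call a reset, an input, or an equivalence query a *step*. The empty interaction is an $(n,k,m)$-run. Assume that the interaction so far is one. Then $L$ has spent at most $B-1$ symbols and received at most $S$ counterexamples. It has not heard YES, so it takes another step. If that step is an equivalence query, the hypothesis has at most $S$ states and the teacher can answer it. By the claim, the extended interaction is again an $(n,k,m)$-run.

By induction there are $(n,k,m)$-runs with arbitrarily many steps and no answer YES. But such a run has at most $B-1+S$ steps, a contradiction. Hence

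$$\sharp sym(L,n,k,m)\ge B=\Omega\!\left(\frac{n^2m}{\log^6S}\right).\qquad∎$$

### Proof of Theorem 2

Let $a_0$ and $a_1$ be two different inputs. A *slot* is a pair $(j,a)$ with $s\le j<2s$ and an input $a\ne a_0$. There are $(k-1)s$ slots.

For each function $f$ from slots to $\{0,\dots,s-1\}$, define a machine with states $q_0,\dots,q_{3s-1}$ and a sink. Its initial state is $q_0$, and its transitions are

$$q_j\xrightarrow{a_0/0}q_{j+1}\ \ (j<3s-1),\qquad q_j\xrightarrow{a/0}q_{3s-1-f(j,a)}\ \ ((j,a)\text{ a slot}),\qquad q_{3s-1}\xrightarrow{a_1/1}\text{sink}.$$

All other transitions enter the sink with output $0$. The machine has $3s+1\le n$ states.

For a slot $(j,a)$ and $0\le e<s$, put $w_{j,a,e}=a_0^j\,a\,a_0^e\,a_1$. The machine accepts exactly $a_0^{3s-1}a_1$ and the words $w_{j,a,f(j,a)}$. The words $w_{j,a,e}$ have length between $s$ and $3s\le m$, and none is a prefix of another.

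The teacher keeps a set of candidate values for every slot, initially $\{0,\dots,s-1\}$. A slot is *open* while it has at least two candidates. The teacher answers as follows.

- When an output query completes $w_{j,a,e}$, it outputs $1$ if $e$ is the only candidate of $(j,a)$. Otherwise it outputs $0$ and discards $e$. No other output depends on $f$.
- On a hypothesis $\mathcal{H}$, it picks an open slot $(j,a)$ and a candidate $e$, and returns $w_{j,a,e}$. If $\mathcal{H}$ accepts this word, it keeps a single candidate different from $e$. Otherwise it keeps only $e$.

All answers are consistent with every choice of remaining candidates, and the learner cannot finish while a slot is open. The candidate sets eventually stabilize, so an infinite interaction would be consistent with a fixed target. Since $L$ terminates on that target, all slots are eventually closed.

At most $\sharp equiv(L,n,k,m)$ slots are closed by equivalence queries. Each other slot requires $s-1$ output queries of its own, each of length at least $s$. Thus

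$$\sharp sym(L,n,k,m)\ge\big((k-1)s-\sharp equiv(L,n,k,m)\big)\,s(s-1).\qquad∎$$

### Proof of Theorem 3

The row of a word depends only on the state of $\mathcal{M}$ that it reaches. So the number of distinct rows, taken over all words, is at most $n$. Initially it is $1$.

Each application of (R3) increases this number. If $x$ is good, then $x$ and $[x]$ have equal rows, and the new suffix $a$ separates them. Otherwise $y$ and $[y]$ have equal rows. By the definition of the hypothesis, $\mathsf{row}([yb])=\mathsf{row}([y]b)$, and so

$$\mathcal{M}(ybe)\ne\mathcal{M}([yb]e)=\mathcal{M}([y]be).$$

The new suffix $be$ thus separates $y$ and $[y]$. Hence (R3) is applied at most $n-1$ times. The words of $U$ always have distinct rows, so $|U|\le n$ and (R1) terminates. The learner therefore obtains YES after at most $n-1$ counterexamples.

The $i$-th suffix added to $E$ has length at most $i\le n-1$. The set $U$ is prefix closed, so its words have length at most $n-1$. With caching, rules (R1) and (R2) pose $\mathcal{O}(kn^2)$ output queries in total, each of length at most $2n$.

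One application of (R3) runs the counterexample and computes the rows of $\mathcal{O}(\log m)$ of its prefixes. This takes $\mathcal{O}(n\log m)$ queries of length at most $m+n\le2m$. The total cost is $\mathcal{O}(kn^3+n^2m\log m)$. All queries are preset, and the running time is polynomial. ∎

### Proof of Corollary 4

Suppose first that $k\le m$. Since $L$ runs in polynomial time, $\sharp equiv$ and $\sharp size$ are at most $S=m^b$ for some constant $b\ge1$. For large $n$ we have $\log S\le b\,n^{1/12}\le n^{1/11}$, and Theorem 1 gives

$$\sharp sym(L,n,k,m)=\Omega(n^2m/\log^6m).\tag{4}$$

If $k$ is fixed or $m\ge kn$, then $k\le m$ for large $n$, and $kn^3=\mathcal{O}(n^2m)$. So (4) proves the last sentence of the corollary.

Now let $L$ pose at most $b'n$ equivalence queries. The case $k<8b'+1$ has just been handled, so assume $k\ge8b'+1$. For large $n$, the parameter $s$ of Theorem 2 is at least $n/4$, and hence $b'n\le(k-1)s/2$. That theorem gives

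$$\sharp sym(L,n,k,m)\ge\tfrac12(k-1)s^2(s-1)=\Omega(kn^3).\tag{5}$$

If $k\le m$, combine (4) and (5). If $k>m$, then $n^2m\le kn^3$, and (5) alone suffices. ∎
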